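# Gradient Properties of Hard Thresholding beyond the Stepsize 1/L

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative hard thresholding (IHT) is the basic first-order method for sparse optimization. Damadi and Shen showed that, when the restricted smoothness constant is $L$ and the stepsize is $\gamma\le 1/L$, one step lowers the objective by at least $\frac{\gamma}{2}(1-L\gamma)$ times the squared norm of the gradient on the old and new supports. We prove that $L$ can be replaced by $(L+M)/2$, where $M\le L$ bounds the curvature along directions whose nonzero entries have equal magnitude. Descent, escape from unstable points and convergence then hold for the unmodified algorithm at every stepsize below $2/(L+M)$, without convexity or a restricted isometry assumption. This threshold is exact: for all $0<M<L$, there is a least squares problem on which the stepsize $2/(L+M)$ leads, without any tie, to a cycle of nonstationary points. The threshold can be arbitrarily close to $2/L$, and for Gaussian matrices with proportional sparsity it exceeds $1/L$ by a factor independent of the dimension. For the remaining case $M=L$ we find the best constant in the descent inequality. We also show that at $\gamma=1/L$ bounded IHT sequences converge for every $L$-smooth real analytic objective, provided ties are broken consistently, and that this fails for $C^\infty$ objectives.

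## 1 Introduction

Variable selection, compressed sensing, portfolio selection and network pruning all lead to problems of the form

$$\min f(x)\quad\text{s.t.}\quad x\in C:=C_s\cap\mathcal X. \tag{1}$$

Here $C_s=\{x\in\mathbb R^n:\|x\|_0\le s\}$ with $1\le s<n$, the set $\mathcal X$ is closed, convex and symmetric, and $f:\mathbb R^n\to\mathbb R$ is differentiable. The principal case is $\mathcal X=\mathbb R^n$, in which the set-valued projection $P_C$ is the hard thresholding (HT) operator $H_s$.

> **Algorithm 1 (IHT).** Given $x^0\in C$ and $\gamma>0$, choose $x^{k+1}\in P_C(x^k-\gamma\nabla f(x^k))$ for $k=0,1,\dots$

The main theorem of Damadi & Shen (2022, Theorem 1) is the following. Let $f$ be restricted strongly smooth with modulus $L$, and let $0<\gamma\le1/L$, $x\in C_s$ and $y\in H_s(x-\gamma\nabla f(x))$. Then

$$f(x)-f(y)\ \ge\ \frac\gamma2(1-L\gamma)\,\|\nabla_{\mathcal I_s^x\cup\mathcal I_s^y}f(x)\|^2, \tag{2}$$

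where $\mathcal I_s^x$ and $\mathcal I_s^y$ are sets of $s$ indices containing the supports of $x$ and $y$. Over a convex set, projected gradient descent works up to the stepsize $2/L$, whereas (2) becomes trivial at $1/L$. This raises three questions.

- **(Q1)** How much of the interval $(1/L,2/L)$ is really lost to the sparsity constraint?
- **(Q2)** What is the best constant in (2)?
- **(Q3)** When does the IHT sequence converge for $\gamma\ge1/L$?

### Summary of Contributions

- We show that $P_C$ violates the variational inequality of a convex projection by at most a rank-one term along a sign vector (Lemma 1). This gives (2) with $(L+M)/2$ in place of $L$ (Theorem 1).
- We prove that the resulting stepsize threshold $2/(L+M)$ is optimal for every value of $M/L$ (Theorem 2).
- Under exactly the hypotheses of (2), we determine the best constant (Theorem 3).
- We extend the escape and convergence results of Damadi & Shen to all $\gamma<2/(L+M)$ (Theorem 4). The longer steps lower the sparsity level that IHT needs in order to compete with $s'$-sparse vectors (Corollary 1).
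- At $\gamma=1/L$ we prove convergence for analytic and piecewise quadratic objectives, without assuming that stationary values are distinct (Theorem 5).

## 2 Related work

Blumensath & Davies (2008) analyze IHT for least squares with $\gamma<1/L$. In the same range, Beck & Eldar (2013) prove that accumulation points are fixed points for general smooth objectives. Beck & Hallak (2016) and Lu (2015) treat symmetric sets $\mathcal X$, and Pauwels (2024) treats arbitrary closed sets. Attouch et al. (2013) obtain convergence of bounded sequences from the Kurdyka–Łojasiewicz (KL) property, again for $\gamma<1/L$. Damadi & Shen (2022) include the endpoint $1/L$, where their convergence theorem requires distinct fixed points to have distinct objective values.

Longer steps have been justified in two other ways. One is to assume a restricted isometry property, as in Blumensath & Davies (2009). The other is to test each step and backtrack, as in Blumensath & Davies (2010) and Olikier & Waldspurger (2024). We know of no earlier descent theorem for Algorithm 1 with a constant stepsize above $1/L$ that uses only upper bounds on curvature.

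For objectives that are also restricted strongly convex with modulus $\beta$, Jain et al. (2014) compare IHT with the best $s'$-sparse vector. Liu & Foygel Barber (2020) show that, at $\gamma=1/L$, the sharp threshold for such a guarantee is $s>(L/\beta)^2s'$. Their *relative concavity* is the closest precursor of our Lemma 1. It bounds the failure of the variational inequality by a multiple of the full squared distance, while we locate that failure in a single direction. The idea of testing a matrix on vectors with entries of equal magnitude appears, for a different purpose, in the flat restricted isometry property of Bourgain et al. (2011).

**Table 1.** Guarantees for IHT with a constant stepsize.

| Paper | Stepsize | Further assumption | Conclusion |
|---|---|---|---|
| Beck & Eldar | $\gamma<1/L$ | none | accumulation at fixed points |
| Attouch et al. | $\gamma<1/L$ | KL property | bounded sequences converge |
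| Liu & Foygel Barber | $\gamma=1/L$ | $s>(L/\beta)^2s'$ | linear rate to the $s'$-sparse value |
| Damadi & Shen | $\gamma\le1/L$ | distinct values | bounded sequences converge |
| Theorem 4(a) | $\gamma<2/(L+M)$ | none | accumulation at fixed points |
| Theorem 4(b) | $\gamma<2/(L+M)$ | distinct values, or analytic, or semialgebraic | bounded sequences converge |
| Corollary 1 | $\gamma<2/(L+M)$ | $s>\max\{1,(\gamma\beta)^{-2}\}s'$ | linear rate to the $s'$-sparse value |
| Theorem 5 | $\gamma=1/L$ | analytic and $L$-smooth, consistent ties | bounded sequences converge |

## 3 Definitions

The norm $\|\cdot\|$ is Euclidean and $e_1,\dots,e_n$ is the standard basis. For an index set $J$, the subspace of vectors supported in $J$ is $\mathcal S_J$. The projections of $x$, $\nabla f(x)$ and the all-ones vector onto $\mathcal S_J$ are $x_J$, $\nabla_Jf(x)$ and $\mathbf 1_J$. For $x\in C_s$, the symbol $\mathcal I_s^x$ denotes any set of $s$ indices containing $\operatorname{supp}x$. The vector $\sigma(x)$ lists $|x_1|,\dots,|x_n|$ in nonincreasing order.

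As in Beck & Hallak (2016), $\mathcal X$ is closed, convex and invariant under permutations of coordinates. It is either *sign free* (invariant under sign changes of coordinates) or *nonnegative* (contained in $\mathbb R^n_+$). We assume $C\ne\emptyset$.

Put $\pi(t)=|t|$ in the sign free case and $\pi(t)=t$ in the nonnegative case. A *leading set* of $z\in\mathbb R^n$ is a set $J$ of $s$ indices with $\pi(z_j)\ge\pi(z_i)$ for all $j\in J$ and $i\notin J$. The following facts are standard; see Beck & Hallak (2016) and Lu (2015).

**Claim 1.** *Every $y\in P_C(z)$ is supported in a leading set of $z$ and satisfies $y_jz_j=|y_j|\pi(z_j)$ for all $j$. If $\mathcal X=\mathbb R^n$, then every $J=\mathcal I_s^y$ is a leading set of $z$, and $y=z_J$.*

**Definition 1 (RSS and RSC).** The function $f$ is *$L$-RSS* (restricted strongly smooth) if

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2 \tag{3}$$

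for all $x,y\in C$. It is *$\beta$-RSC* (restricted strongly convex) if the reverse inequality holds with $\beta>0$ in place of $L$.

**Definition 2 (Exchange directions).** The set $\mathcal D$ consists of the unit vectors $\delta/\sqrt{2m}$, where $\delta\in\{-1,0,1\}^n$ has exactly $2m$ nonzero entries and $1\le m\le\min\{s,n-s\}$. In the nonnegative case we also require $\sum_i\delta_i=0$.

**Definition 3 ($(L,M)$-RSS).** Let $0<M\le L$. The function $f$ is *$(L,M)$-RSS* if there is a seminorm $N$ on $\mathbb R^n$ such that

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12N(y-x)^2\qquad(x,y\in C), \tag{4}$$

$$N(d)^2\le L\|d\|^2\quad(\|d\|_0\le2s),\qquad\qquad N(u)^2\le M\quad(u\in\mathcal D). \tag{5}$$

The choice $N=\sqrt L\,\|\cdot\|$ shows that $L$-RSS is the same as $(L,L)$-RSS, so Definition 3 covers every function to which (2) applies. For $f(x)=\frac12\|Ax-b\|^2$ one takes $N(d)=\|Ad\|$. The same seminorm serves for any loss $\sum_i\ell_i((Ax)_i)$ with $\ell_i''\le1$, convex or not.

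For a convex $C^2$ function with bounded Hessian one can take $N(d)^2=\sup_xd^\top\nabla^2f(x)d$. Then $L$ and $M$ are the largest second derivatives of $f$ along $2s$-sparse unit vectors and along exchange directions, respectively.

## 4 Results

This section contains the statements. The proofs are in the Appendix.

### 4.1 Gradient descent property

If $y$ is the projection of $z$ onto a convex set containing $x$, then $\langle z-y,x-y\rangle\le0$. For an arbitrary closed set one only has the bound $\frac12\|x-y\|^2$, and this is what reduces the stepsize from $2/L$ to $1/L$. For sparse sets, only one component of $x-y$ is responsible.

**Lemma 1.** *Let $x\in C$, $z\in\mathbb R^n$ and $y\in P_C(z)$. There is $u\in\mathcal D\cup\{0\}$ such that $x$, $y$ and $u$ are supported in a common set of at most $2s$ indices and*

$$\langle z-y,x-y\rangle\le\tfrac12\langle u,x-y\rangle^2 .$$

This leads to our main result.

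**Theorem 1.** *Let $f$ be $(L,M)$-RSS, let $0<\gamma\le\frac2{L+M}$, and put $\theta=\frac{L+M}2\gamma$. For every $x\in C$ and every $y\in P_C(x-\gamma\nabla f(x))$,*

$$f(x)-f(y)\ \ge\ (1-\theta)\,\langle\nabla f(x),x-y\rangle\ \ge\ \frac{1-\theta}{2\gamma}\|y-x\|^2. \tag{6}$$

*If $\mathcal X=\mathbb R^n$, then for any $\mathcal I_s^x$ and $\mathcal I_s^y$,*

$$f(x)-f(y)\ \ge\ \frac\gamma2\Big(1-\frac{L+M}2\gamma\Big)\|\nabla_{\mathcal I_s^x\cup\mathcal I_s^y}f(x)\|^2. \tag{7}$$

Inequality (2) is the case $M=L$ of (7). When $M<L$, the constant in (7) is positive at $\gamma=1/L$ and on an interval beyond it. As $M/L\to0$, the threshold approaches the value $2/L$ known for convex sets. The next theorem shows that neither the factor $1-\theta$ nor the threshold can be improved.

**Theorem 2.** *Let $\mathcal X=\mathbb R^n$, $0<M\le L$ and $\gamma>0$. For all sufficiently large $s$ and all $n>s$, the following hold.*

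*(a) There is an $(L,M)$-RSS least squares function for which the first inequality in (6) is an equality at some step with $y\ne x$.*

*(b) Suppose $\gamma\ge\frac2{L+M}$ and $\gamma>\frac1L$. There are an $(L,M)$-RSS least squares function and a bounded IHT sequence for it in which every projection is unique. The sequence has exactly two accumulation points, and $\nabla_{\operatorname{supp}x^*}f(x^*)\ne0$ at each of them.*

We now turn to the case in which only $L$ is known.

**Theorem 3.** *Let $\mathcal X=\mathbb R^n$, let $f$ be $L$-RSS, and let $t=L\gamma\in(0,1]$. Let $x\in C_s$ and $y\in H_s(x-\gamma\nabla f(x))$. Then*

$$f(x)-f(y)\ge c(t)\,\gamma\,\|\nabla_{\mathcal I_s^x\cup\mathcal I_s^y}f(x)\|^2,\qquad c(t)=\frac{4-3t-\sqrt{t^2+4(1-t)^2}}4, \tag{8}$$

*and $c(t)$ is the largest valid constant for every $n>s\ge1$. Moreover,*

$$f(x)-f(y)\ge\max\Big\{\frac\gamma2\|\nabla_{\mathcal I_s^x}f(x)\|^2,\ \frac1{2\gamma}\|\sigma(y)-\sigma(x)\|^2\Big\}. \tag{9}$$

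For $0<t<1$ we have $\sqrt{t^2+4(1-t)^2}<2-t$, so $c(t)$ exceeds the constant $(1-t)/2$ of (2). The ratio of the two tends to $2$ as $t\to1$. The first bound in (9) is Corollary 2 of Damadi & Shen (2022). The second controls the step up to a signed permutation, even when $t=1$.

### 4.2 HT stationary points and convergence

**Definition 4.** A point $x^*\in C$ is *HT-stable* for the stepsize $\gamma$ if $x^*\in P_C(x^*-\gamma\nabla f(x^*))$.

For $\mathcal X=\mathbb R^n$ this is equivalent to the notion of Damadi & Shen (2022) and to $\frac1\gamma$-stationarity in Beck & Eldar (2013).

**Theorem 4.** *Let $f$ be $C^1$, $(L,M)$-RSS and bounded below on $C$, and let $0<\gamma<\frac2{L+M}$.*

*(a) Every IHT sequence has nonincreasing objective values and satisfies $\sum_k\|x^{k+1}-x^k\|^2<\infty$. Each point of $C$ that is not HT-stable has a neighborhood that every IHT sequence visits only finitely often. In particular, all accumulation points are HT-stable.*

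*(b) A bounded IHT sequence converges under any one of the following assumptions.*

- *A.1: Distinct HT-stable points have distinct objective values.*
- *A.2: The HT-stable points are isolated.*
- *A.3: $\mathcal X=\mathbb R^n$ and $f$ is real analytic or semialgebraic. In this case $\sum_k\|x^{k+1}-x^k\|<\infty$.*

**Remark 1.** Let $\mathcal X=\mathbb R^n$. At $\gamma=1/L$, accumulation points are HT-stable by Damadi & Shen (2022, Theorem 4). Together with Theorems 2 and 4, this answers (Q1). A stepsize guarantees HT-stable accumulation points, in all dimensions and for all $(L,M)$-RSS $C^1$ functions bounded below, if and only if $\gamma<2/(L+M)$ or $\gamma=1/L$.

Longer steps also improve the guarantee on the objective value.

**Corollary 1.** *Let $\mathcal X=\mathbb R^n$, let $f$ be $(L,M)$-RSS and $\beta$-RSC, and let $0<\gamma<\frac2{L+M}$. Suppose $1\le s'<s$, $s+s'\le n$ and $\rho:=\sqrt{s'/s}<\gamma\beta$. Put $q=\max\{\theta,\frac{1-\gamma\beta}{1-\rho}\}<1$. Then for every $\bar x\in C_{s'}$,*

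$$f(x^k)-f(\bar x)\le q^k\Big(\max\{f(x^0)-f(\bar x),0\}+\frac{\|x^0-\bar x\|^2}{2\gamma}\Big).$$

A suitable stepsize exists as soon as $s>\big(\frac{L+M}{2\beta}\big)^2s'$. This is up to four times smaller than the level $(L/\beta)^2s'$ that Liu & Foygel Barber (2020) require at $\gamma=1/L$.

### 4.3 The stepsize $1/L$

If $M<L$, Theorem 4 already covers $\gamma=1/L$. If $M=L$, the iterates can jump between supports at no cost. For example, let $f(x)=\frac12\|x-(1,1)\|^2$ and $s=\gamma=1$. Then $e_1,e_2,e_1,\dots$ is an IHT sequence, so some rule for ties is needed.

Let $\mathcal X=\mathbb R^n$ and write $z^k=x^k-\gamma\nabla f(x^k)$ and $x^{k+1}=z^k_{I_{k+1}}$, where $I_{k+1}$ is the chosen leading set and $I_0=\mathcal I_s^{x^0}$. Ties are broken *consistently* if there is a total order $\preceq$ on sets of $s$ indices such that $I_{k+1}\preceq I_k$ whenever $I_k$ is itself a leading set of $z^k$. Keeping the old set when possible is consistent. So is preferring smaller indices.

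**Theorem 5.** *Let $\mathcal X=\mathbb R^n$, let $f$ be $C^1$ and $L$-RSS, and let $(x^k)$ be a bounded IHT sequence with $\gamma=1/L$.*

*(a) If $f$ is real analytic or semialgebraic, then $\sum_k\|\sigma(x^{k+1})-\sigma(x^k)\|<\infty$.*

*(b) If ties are broken consistently, then $(x^k)$ converges to an HT-stable point under either of the following assumptions.*

- *B.1: $f$ is real analytic, and (3) holds whenever $|\operatorname{supp}x\cup\operatorname{supp}y|\le2s$.*
- *B.2: $\mathbb R^n$ is a finite union of closed polyhedra on each of which $\nabla f$ is affine.*

The inequality in B.1 is a stronger requirement than $L$-RSS. It holds whenever $\nabla f$ is $L$-Lipschitz. Assumption B.2 covers all quadratics and the Huber and squared hinge losses. Analyticity cannot be replaced by smoothness, even under strong convexity.

**Proposition 1.** *Let $n=2$ and $s=1$. There is a strongly convex $C^\infty$ function with $1$-Lipschitz gradient that has a bounded divergent IHT sequence for $\gamma=1$, in which every projection is unique.*

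## 5 Examples

Let $\mathcal X=\mathbb R^n$ and $f(x)=\frac12\|Ax-b\|^2$ with $A\neq0$. The best constants are

$$L_A=\max\{\|Ad\|^2:\|d\|=1,\ \|d\|_0\le2s\},\qquad M_A=\max_{u\in\mathcal D}\|Au\|^2 .$$

Here $L_A$ is also the smallest modulus in (3), so the comparison with (2) is on equal terms. Both constants are combinatorial maxima, and upper bounds for them suffice in Theorem 1.

*Orthogonal columns.* If the squared column norms are $\lambda_1\ge\lambda_2\ge\cdots$, then $L_A=\lambda_1$ and $M_A=(\lambda_1+\lambda_2)/2$. The threshold rises from $1/\lambda_1$ to $4/(3\lambda_1+\lambda_2)$.

*Decaying columns.* If column $j$ has norm at most $j^{-1/2}$, the triangle inequality gives $M_A\le4$. For the single row $(j^{-1/2})_{j\le n}$ with $n\ge2s$, we have $L_A=\sum_{j\le2s}1/j$. The threshold is therefore $(2-o(1))/L_A$ as $s\to\infty$.

*Gaussian matrices.* Here there is always a gain, and under proportional sparsity it does not vanish as the dimension grows. The constant given by our proof is small.

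**Proposition 2.** *Let $A\in\mathbb R^{p\times n}$ have independent standard normal entries. Then $M_A<L_A$ almost surely. For each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that, if $p\le n$ and $\varepsilon n\le s<n$, then $M_A\le(1-c_\varepsilon)L_A$ with probability at least $1-2e^{-n/2}$.*

**Remark 2.** The condition $M_A<L_A$ is also necessary for any gain with a given matrix. Let $\delta/\sqrt{2m}$ attain $M_A$. Split $\operatorname{supp}\delta$ into two sets $O,E$ of size $m$, and choose a set $K$ of $s-m$ other indices. Put $x=\mathbf 1_K-\delta_O$, and add a linear term to $f$ so that $\gamma\nabla f(x)=-\delta_E$. Then $y=x+\delta$ is an IHT step, and $f(y)-f(x)=m(M_A-1/\gamma)$. Hence some stepsize above $1/L_A$ gives descent for every linear term if and only if $M_A<L_A$.

## 6 Conclusion

The nonconvexity of a sparsity constraint affects a projected gradient step along one sign vector only. As a result, the stepsize limit of IHT is $2/(L+M)$. The gradient descent property and its consequences hold below this limit and fail above it. When the limit equals $1/L$, we found the best descent constant and proved convergence at the endpoint for analytic and piecewise quadratic objectives. Our sharpness example needs $s$ exponential in $L/M$, and we have not determined the best threshold for a fixed small $s$.

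## Appendix

### Proof of Claim 1

The symmetries of $\mathcal X$ preserve $C$ and the norm, so $y$ maximizes $\langle z,\cdot\rangle$ over its orbit. In the sign free case, changing the sign of $y_j$ shows that $y_jz_j\ge0$. Thus $y_jz_j=|y_j|\pi(z_j)$ in both cases. If $y_j\neq0=y_i$, moving entry $j$ to position $i$, with the best permitted sign, shows that $\pi(z_j)\ge\pi(z_i)$. Hence $\operatorname{supp}y$ can be completed to a leading set.

If $\mathcal X=\mathbb R^n$ and $J=\mathcal I_s^y$, then $y$ is the projection of $z$ onto $\mathcal S_J$, so $y=z_J$. The distance $\|z_{J^c}\|$ is minimal among sets of size $s$, so $J$ is leading. ∎

### Proof of Lemma 1

Let $I=\mathcal I_s^x$ and let $J\supseteq\operatorname{supp}y$ be a leading set of $z$. Let $O=I\setminus J$ and $E=J\setminus I$ be the outgoing and entering indices, and put $m=|O|=|E|\le\min\{s,n-s\}$. The convex set $\mathcal X\cap\mathcal S_J$ contains $y$ and lies in $C$. So $y$ is the projection of $z$ onto it, and

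$$\langle z-y,v-y\rangle\le0\qquad(v\in\mathcal X\cap\mathcal S_J). \tag{10}$$

If $m=0$, take $v=x$ and $u=0$.

Let $m\ge1$. For $i\in O$ choose a sign $\epsilon_i$ with $\epsilon_ix_i=|x_i|$. For $j\in E$, Claim 1 gives a sign $\epsilon_j$ with $\epsilon_jy_j=|y_j|$ and $\epsilon_jz_j=\pi(z_j)$. In the nonnegative case take all signs to be $+1$. Define

$$v=x_{I\cap J}+\frac{\|x_O\|_1}m\sum_{j\in E}\epsilon_je_j,\qquad u=\frac1{\sqrt{2m}}\Big(\sum_{j\in E}\epsilon_je_j-\sum_{i\in O}\epsilon_ie_i\Big)\in\mathcal D .$$

For each bijection $\varphi:E\to O$, the vector $x_{I\cap J}+\sum_{j\in E}\epsilon_j|x_{\varphi(j)}|e_j$ is the image of $x$ under a symmetry of $\mathcal X$. The average of these vectors is $v$, so $v\in\mathcal X\cap\mathcal S_J$. Because $J$ is leading,

$$\langle z,x-v\rangle\le\sum_{i\in O}\pi(z_i)|x_i|-\frac{\|x_O\|_1}m\sum_{j\in E}\pi(z_j)\le0 .$$

Combining this with (10) gives

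$$\langle z-y,x-y\rangle\le\langle z-y,x-v\rangle\le\langle y,v-x\rangle=\frac{\|x_O\|_1\|y_E\|_1}m\le\frac{(\|x_O\|_1+\|y_E\|_1)^2}{4m}.$$

The last expression equals $\frac12\langle u,y-x\rangle^2$. All three vectors $x,y,u$ are supported in $I\cup J$. ∎

### Proof of Theorem 1

Write $g=\nabla f(x)$, $z=x-\gamma g$ and $d=y-x$, and take $u$ from Lemma 1. Then

$$\gamma\langle g,x-y\rangle=\|d\|^2-\langle z-y,x-y\rangle\ \ge\ Q:=\|d\|^2-\tfrac12\langle u,d\rangle^2\ \ge\ \tfrac12\|d\|^2. \tag{11}$$

Let $\lambda=\frac12\langle u,d\rangle$. Expanding the square gives $\|d-\lambda u\|^2+\lambda^2=Q$. The vector $d-\lambda u$ is $2s$-sparse, so (5) and the Cauchy–Schwarz inequality yield

$$N(d)\le N(d-\lambda u)+|\lambda|N(u)\le\sqrt L\,\|d-\lambda u\|+\sqrt M\,|\lambda|\le\sqrt{(L+M)Q}.$$

By (11), $\frac12N(d)^2\le\theta\langle g,x-y\rangle$. Substituting into (4) proves the first inequality in (6). The second follows from (11).

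Now let $\mathcal X=\mathbb R^n$, $I=\mathcal I_s^x$, $J=\mathcal I_s^y$, $O=I\setminus J$ and $E=J\setminus I$. The remaining estimate is of the kind used by Jain et al. (2014). By Claim 1, $x-y=\gamma g_J+x_O$ and $\|z_O\|\le\|z_E\|=\gamma\|g_E\|$. Since $z_O=x_O-\gamma g_O$,

$$\gamma\langle g,x-y\rangle=\gamma^2\|g_J\|^2+\tfrac12\big(\gamma^2\|g_O\|^2+\|x_O\|^2-\|z_O\|^2\big)\ge\frac{\gamma^2}2\|g_{I\cup J}\|^2 .$$

With (6), this proves (7). ∎

### Proof of Theorem 2

**The matrix.** Let $\alpha=\sqrt{M/2}$ and $K=\{3,\dots,s+1\}$. The series $\sum_j(\sqrt j-\sqrt{j-1})^2$ diverges. So for large $s$ there is $w\in\mathcal S_K$ with

$$0\le w_j\le\sqrt M(\sqrt j-\sqrt{j-1}),\qquad\|w\|^2=L-M .$$

In particular, $w_j/\alpha<1/2$. Let $A$ have the two rows

$$a=\alpha(e_1-e_2)+w,\qquad a'=\alpha(e_1+e_2).$$

The rows are orthogonal with squared norms $L$ and $M$, so $\|A\|^2=L$. The first two columns are orthogonal with squared norm $M$. Suppose $\delta\in\{-1,0,1\}^n$ has $i\le2$ nonzero entries in $\{1,2\}$ and $l$ elsewhere. By telescoping and concavity of the square root,

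$$\|A\delta\|\le\sqrt{Mi}+\sqrt M(\sqrt{l+2}-\sqrt2)\le\sqrt{M(i+l)} .$$

Thus $f(x)=\frac12\|Ax-b\|^2$ is $(L,M)$-RSS for every $b\in\mathbb R^2$.

**(a)** Take $x=2e_1+5\cdot\mathbf 1_K$ and choose $b$ so that $\gamma\alpha(Ax-b)=(1,-1)$. Then $\gamma\nabla f(x)=-2e_2+w/\alpha$. Hence $y=x+d$ with $d=2e_2-2e_1-w/\alpha$ is an IHT step. We have

$$Ad=\Big(-\frac{L+M}\alpha,\,0\Big),\qquad\gamma\langle\nabla f(x),x-y\rangle=\frac{L+M}{\alpha^2}.$$

Therefore $\frac12\|Ad\|^2=\theta\langle\nabla f(x),x-y\rangle$, which is the required equality.

**(b)** There are constants $0<M'<L'$ with $M'\le M$, $L'\le L$ and $L'+M'=2/\gamma$. If $M<L$, scale both constants by the same factor. If $M=L$, take $1/\gamma\pm\varepsilon$ with small $\varepsilon$. Every $(L',M')$-RSS function is $(L,M)$-RSS, so we may assume $M<L$ and $\gamma=2/(L+M)$.

Put $\kappa=\gamma\alpha^2=M/(L+M)$ and $\mu=1-2\kappa\in(0,1)$, so that $\gamma\|w\|^2=2\mu$. Define

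$$\xi_k=2+\mu^k,\qquad\eta_k=1+(1-\kappa)\mu^k,\qquad\zeta_k=1-\kappa\mu^k,\qquad S_k=\sum_{l=0}^{k-1}(-1)^l\eta_l .$$

The $\eta_l$ are positive and decreasing, so $0\le S_k\le\eta_0<2$. Let $i_k=1$ for even $k$ and $i_k=2$ for odd $k$. We claim that

$$x^k=\xi_ke_{i_k}+5\cdot\mathbf 1_K-S_k\frac w\alpha,\qquad\gamma\alpha(Ax^k-b)=\big((-1)^k\eta_k,\,-\zeta_k\big). \tag{12}$$

For $k=0$ these equations define $x^0$ and $b$. If they hold for $k$, then

$$x^k-\gamma\nabla f(x^k)=x^k-(-1)^k\eta_k\frac a\alpha+\zeta_k\frac{a'}\alpha .$$

Entry $i_k$ of this vector is $\xi_k-\eta_k+\zeta_k=2$. Entry $i_{k+1}$ is $\eta_k+\zeta_k=\xi_{k+1}>2$. On $K$ it equals $5\cdot\mathbf 1_K-S_{k+1}w/\alpha$, with entries in $[4,5]$. All other entries vanish. So the unique leading set is $K\cup\{i_{k+1}\}$, and $x^{k+1}$ has the stated form. Direct substitution gives

$$\gamma\alpha\langle a,x^{k+1}-x^k\rangle=(-1)^{k+1}\big[\kappa(\xi_k+\xi_{k+1})+2\mu\eta_k\big]=(-1)^{k+1}(\eta_k+\eta_{k+1}),$$

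$$\gamma\alpha\langle a',x^{k+1}-x^k\rangle=\kappa(\xi_{k+1}-\xi_k)=\zeta_k-\zeta_{k+1}.$$

This proves (12) for $k+1$.

The sequences $S_{2k}$ and $S_{2k+1}$ converge. Hence the even and odd iterates converge to points with supports $K\cup\{1\}$ and $K\cup\{2\}$. At these points $\nabla_Kf=\pm w/(\gamma\alpha)\ne0$. ∎

### Proof of Theorem 3

We keep the notation $g,z,I,J,O,E$ from the proof of Theorem 1. By (3),

$$\gamma(f(x)-f(y))\ge\gamma\langle g,x-y\rangle-\tfrac t2\|x-y\|^2 .$$

An index $i\in I\cap J$ contributes $(1-\frac t2)\gamma^2g_i^2$ to the right side. Match $O$ with $E$ arbitrarily. For a matched pair $i\in O$, $j\in E$, put $a=\gamma|g_i|$ and $b=\gamma|g_j|\ge|z_i|$. Since $x_i=z_i+\gamma g_i$, the pair contributes

$$(1-\tfrac t2)(a^2+b^2)+(1-t)\gamma g_iz_i-\tfrac t2z_i^2\ \ge\ (1-\tfrac t2)a^2-(1-t)ab+(1-t)b^2 .$$

The smallest eigenvalue of the last quadratic form is $c(t)\le1-\frac t2$. Summing the contributions proves (8).

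The cross term is nonpositive, so this eigenvalue has an eigenvector $(a,b)$ with $a,b\ge0$. Let $K=\{3,\dots,s+1\}$ and $x=(b-a)e_1+b\mathbf 1_K$. Let $f$ be a quadratic with Hessian $L\,\mathrm{Id}$ and $\gamma\nabla f(x)=-ae_1-be_2$. Then $z=b(e_1+e_2+\mathbf 1_K)$. With $I=K\cup\{1\}$, $J=K\cup\{2\}$ and $y=z_J$, every inequality above is an equality.

For (9), define

$$h=\tfrac12\|\cdot\|^2-\gamma f,\qquad B(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle .$$

Then $z=\nabla h(x)$, and $B(y,x)\ge0$ wherever (3) holds. Expanding the squares gives

$$\begin{aligned}2\gamma(f(x)-f(y))&=\|z-x\|^2-\|z-y\|^2+2B(y,x)\\&=\|z_I-x\|^2+\big(\|z_J\|^2-\|z_I\|^2\big)+2B(y,x).\end{aligned} \tag{13}$$

The three terms in the second line are nonnegative, and the first equals $\gamma^2\|g_I\|^2$. This is the first bound in (9). By the rearrangement inequality and $\|x\|_0\le s$, we have $\langle z,x\rangle\le\langle\sigma(y),\sigma(x)\rangle$. Hence

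$$\|z-x\|^2-\|z-y\|^2=\|x\|^2-2\langle z,x\rangle+\|y\|^2\ge\|\sigma(x)-\sigma(y)\|^2,$$

which gives the second bound. ∎

### A summability lemma

We use the Łojasiewicz inequality in the following form (see Bolte et al., 2007). If $\phi$ is real analytic, or $C^1$ and semialgebraic, then every point $\bar x$ has a neighborhood on which $|\phi(x)-\phi(\bar x)|^\vartheta\le c\|\nabla\phi(x)\|$ for some $\vartheta\in(0,1)$ and $c>0$. The next lemma is the argument of Absil et al. (2005), applied to each coordinate subspace.

**Lemma 2.** *Let $f$ be real analytic, or $C^1$ and semialgebraic. Let $x^k\in\mathcal S_{I_k}$ be bounded, and suppose that for some $c_0>0$ and $\ell_k\ge0$,*

$$f(x^k)-f(x^{k+1})\ge c_0\max\{\|\nabla_{I_k}f(x^k)\|^2,\ \ell_k^2\}.$$

*Then $\sum_k\ell_k<\infty$.*

*Proof.* The values $f(x^k)$ decrease to a limit $f^*$, which is the value at every accumulation point. Let $r_k=f(x^k)-f^*$. If some $r_k$ is zero, then $\ell_k$ vanishes from that index on. So assume $r_k>0$.

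For each $I$, cover the compact set of accumulation points of $(x^k)_{k:I_k=I}$ by finitely many neighborhoods on which $f|_{\mathcal S_I}$ satisfies the Łojasiewicz inequality. Taking the largest exponent and constant gives $r_k^\vartheta\le c\|\nabla_{I_k}f(x^k)\|$ for all large $k$. The hypothesis implies $r_k-r_{k+1}\ge c_0\ell_k\|\nabla_{I_k}f(x^k)\|$. By concavity,

$$r_k^{1-\vartheta}-r_{k+1}^{1-\vartheta}\ge(1-\vartheta)r_k^{-\vartheta}(r_k-r_{k+1})\ge(1-\vartheta)\frac{c_0}c\,\ell_k .$$

Summing over $k$ finishes the proof. ∎

### Proof of Theorem 4

**(a)** Monotonicity and square summability follow from (6). The map $T(x)=P_C(x-\gamma\nabla f(x))$ has closed graph. So if $\bar x\notin T(\bar x)$, there is $\varepsilon>0$ such that $\|y-x\|\ge\varepsilon$ whenever $\|x-\bar x\|<\varepsilon$ and $y\in T(x)$. An IHT sequence has only finitely many steps of that length, so it visits this ball only finitely often.

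**(b)** The set of accumulation points consists of HT-stable points, and $f$ is constant on it. It is connected, because the sequence is bounded and its steps tend to zero. Under A.1 or A.2 it is therefore a single point. Under A.3, inequalities (6) and (7) allow us to apply Lemma 2 with $\ell_k=\|x^{k+1}-x^k\|$. ∎

### Proof of Corollary 1

Liu & Foygel Barber (2020, Lemma 1) prove that $\langle z-y,\bar x-y\rangle\le\frac\rho2\|\bar x-y\|^2$ for $y\in H_s(z)$ and $\bar x\in C_{s'}$. Put $\Delta_k=f(x^k)-f(\bar x)$, $R_k=\|x^k-\bar x\|^2$, $g=\nabla f(x^k)$ and $z=x^k-\gamma g$. Then

$$\begin{aligned}\gamma\langle g,x^{k+1}-\bar x\rangle&=\langle x^k-x^{k+1},x^{k+1}-\bar x\rangle+\langle z-x^{k+1},\bar x-x^{k+1}\rangle\\&\le\tfrac12R_k-\tfrac{1-\rho}2R_{k+1}.\end{aligned}$$

By RSC, $\Delta_k\le\langle g,x^k-\bar x\rangle-\frac\beta2R_k$. By (6), $(1-\theta)\langle g,x^k-x^{k+1}\rangle\le\Delta_k-\Delta_{k+1}$. With $c=(1-\theta)/(2\gamma)$, these three inequalities give

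$$V_{k+1}\le\theta\Delta_k+c(1-\gamma\beta)R_k,\qquad\text{where } V_k=\Delta_k+c(1-\rho)R_k .$$

Thus $V_{k+1}\le qV_k$ whenever $\Delta_k\ge0$. If $\Delta_k\le0$, there is nothing to prove. Otherwise $\Delta_0,\dots,\Delta_k$ are all positive by monotonicity, and $\Delta_k\le V_k\le q^kV_0$. ∎

### Proof of Theorem 5

**(a)** Apply Lemma 2 to (9).

**(b)** Under B.2 the function is piecewise quadratic and hence semialgebraic, so (a) applies in both cases. Thus $\sigma(x^k)$ converges, and $(x^k)$ has finitely many accumulation points. It suffices to prove that $\|x^{k+1}-x^k\|\to0$. The set of accumulation points is then connected, so it is a single point, and this point is HT-stable because $T$ has closed graph.

Call a subsequence a *jump* if, along it, $I_k=I$ and $I_{k+1}=J$ are constant, $x^k\to v$, and $x^{k+1}\to v'\ne v$.

*Step 1: the limit of a jump.* Let $\bar z=\nabla h(v)$. Then $J$ is a leading set of $\bar z$ and $v'=\bar z_J$. The left side of (13) tends to zero, so

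$$v=\bar z_I,\qquad\|\bar z_I\|=\|\bar z_J\|,\qquad B(v',v)=0 .$$

As $J$ is leading, $|\bar z_i|$ has a common value $\tau$ on the symmetric difference $I\triangle J$. Since $v\ne v'$, this set is nonempty and $\tau>0$. Consequently $\sigma_s(v')\ge\tau>0$. We also have $\langle\bar z,v'-v\rangle=0$.

*Step 2: along a jump, $\langle z^k,v'-v\rangle\le0$ for large $k$.* Let $\phi=B(\cdot,v)$. Then $\phi(v)=\phi(v')=0$, $\nabla\phi(v)=0$ and $\nabla\phi(x^k)=z^k-\bar z$. By Step 1 it is enough to show that $\langle\nabla\phi(x^k),v'-v\rangle\le0$. The functions $\phi$ and $h$ differ by an affine function, so

$$\phi(y)\ge\phi(x)+\langle\nabla\phi(x),y-x\rangle \tag{14}$$

for every pair $x,y$ that satisfies (3).

Under B.1, $\phi$ is convex and nonnegative on $\mathcal S_{I\cup J}$. It therefore vanishes on the segment $[v,v']$. By analyticity it vanishes on the whole line through $v$ and $v'$. In (14) take $x=x^k$ and $y=v+\lambda(v'-v)$, divide by $\lambda>0$, and let $\lambda\to\infty$. This gives the required inequality.

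Under B.2, for large $k$ every polyhedron that contains $x^k$ also contains $v$. For $0<\lambda\le1$, the point $x_\lambda=v+\lambda(x^k-v)\in\mathcal S_I$ then satisfies $\nabla\phi(x_\lambda)=\lambda\nabla\phi(x^k)$ and $\phi(x_\lambda)\ge0$. Taking $x=x_\lambda$ and $y=v'$ in (14) gives $\langle\nabla\phi(x^k),v'-x_\lambda\rangle\le0$. Now let $\lambda\to0$.

*Step 3: along a jump, $I$ is a leading set of $z^k$ for large $k$.* On $I\triangle J$ the signs of $z^k$ eventually agree with those of $\bar z$. So Step 2 reads

$$\tau\big(\|z^k_{J\setminus I}\|_1-\|z^k_{I\setminus J}\|_1\big)\le0 .$$

Hence $\|z^k_I\|_1\ge\|z^k_J\|_1$. Since $J$ is a leading set of $z^k$, so is $I$.

*Step 4: conclusion.* Suppose the steps do not tend to zero. Then a jump exists, and by Step 1 the limit of $\sigma_s(x^k)$ is positive. Every change $I_{k+1}\ne I_k$ satisfies $\|x^{k+1}-x^k\|\ge\sigma_s(x^k)$. So every infinite family of changes contains a jump.

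By Step 3, $I_k$ is a leading set of $z^k$ at all but finitely many changes. By consistency, all but finitely many changes satisfy $I_{k+1}\prec I_k$. Hence $I_k$ is eventually constant. But then $\|x^{k+1}-x^k\|=\gamma\|\nabla_{I_k}f(x^k)\|\to0$ by (9), a contradiction. ∎

### Proof of Proposition 1

Fix a convex $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,\frac13]$ and $\psi'=1$ on $[\frac23,\infty)$. Let $0<a_0\le\frac1{10}$ and $a_{j+1}=a_j^{\,j+2}$. Define

$$\lambda_j(x)=\frac{x_1+x_2-1}{a_j}+(-1)^j\frac{x_2-x_1}{20},\qquad G(x)=\sum_{j\ge0}a_ja_{j+1}\psi(\lambda_j(x)),$$

and put $f(x)=\frac12\|x\|^2-x_1-x_2-G(x)$.

For $r\ge1$, the derivatives of order $r$ of the $j$th term are $O(a_j^{\,j+3-r})$, uniformly in $x$. So $G$ is convex and $C^\infty$. Also $\|\nabla^2G\|\le3\|\psi''\|_\infty\sum_ja_j^{\,j+1}\le\frac12$ when $a_0$ is small. Then $\frac12\mathrm{Id}\preceq\nabla^2f\preceq\mathrm{Id}$.

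Start at $x^0=(1+a_0)e_1$, and let $i_k$ be as in (12). We show by induction that $x^k=(1+b_k)e_{i_k}$ with $a_k\le b_k\le2a_k$. At such a point, $\lambda_j>\frac23$ for $j\ge k$ and $\lambda_j<\frac13$ for $j<k$. Therefore

$$x^k-\nabla f(x^k)=(1+U_k-W_k,\ 1+U_k+W_k),$$

where

$$U_k=\sum_{j\ge k}a_{j+1},\qquad W_k=\frac1{20}\sum_{j\ge k}(-1)^ja_ja_{j+1}.$$

The number $W_k$ is nonzero and has sign $(-1)^k$. So the projection is unique and keeps coordinate $i_{k+1}$, with $b_{k+1}=U_k+|W_k|\in[a_{k+1},2a_{k+1}]$. The sequence accumulates at both $e_1$ and $e_2$. ∎

### Proof of Proposition 2

Let $\nu=\min\{2s,n\}-1\ge s$. For each $u\in\mathcal D$, fix a set $J\supseteq\operatorname{supp}u$ of size $\nu+1$ and an orthonormal basis $u,u_1,\dots,u_\nu$ of $\mathcal S_J$. With $v=Au/\|Au\|$,

$$L_A\ge\|(A^\top v)_J\|^2=\|Au\|^2+Z_u,\qquad Z_u=\sum_{l=1}^\nu\langle v,Au_l\rangle^2 .$$

The vectors $Au,Au_1,\dots,Au_\nu$ are independent standard Gaussian vectors, so $Z_u$ has the $\chi^2_\nu$ distribution. Thus $L_A-M_A\ge\min_uZ_u>0$ almost surely.

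Now let $s\ge\varepsilon n$ and $\eta=e^{-1}6^{-2/\varepsilon}$. Chernoff's bound gives $\mathbb P(Z_u\le\eta\nu)\le(e\eta)^{\nu/2}\le6^{-n}$. Since $|\mathcal D|\le3^n$, we have $L_A-M_A\ge\eta\varepsilon n$ with probability at least $1-2^{-n}$.

Finally, $\mathbb P(\|A\|>\sqrt p+\sqrt n+r)\le e^{-r^2/2}$ for $r>0$ (Davidson & Szarek, 2001). For $p\le n$, this gives $L_A\le9n$ with probability at least $1-e^{-n/2}$. The claim follows with $c_\varepsilon=\eta\varepsilon/9$. ∎
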